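\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\EY}{\mathsf E}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}

\title{Can Cross-Validation Survive Data Contamination?\\ Exact Rates and a Critical Dimension under Contaminated Recursive Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is retrained on a corpus containing its earlier outputs, the data held out to tune it are contaminated too. We determine the consequences for the Gaussian kernel density estimator tuned by least-squares cross-validation in dimension $d\ge2$, when all data are kept and a fraction $\alpha$ of every new batch is real. Almost surely, the $L^2$ error at iteration $t$ is $t^{-\min\{p,\alpha,r\}+o(1)}$. Here $p$ is the clean-data rate and $r$ is a new exponent given by an explicit scalar equation. When $r<0$ the model collapses: its total variation distance from the target tends to one, while its optimal validation loss tends to $-\infty$. This happens for some $\alpha>0$ exactly when $d\ge5$, and the critical real-data fraction tends to $1/4$ as $d$ grows. Adding one third of the variance term to the validation criterion restores the rate $\min\{p,\alpha\}$ for all $d$ and $\alpha$, and no smaller constant does.
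\end{abstract}

\section{Introduction}

Training corpora now contain material produced by earlier generative models. Models fitted only to their predecessors' outputs deteriorate (Shumailov et al., 2024). A more reassuring picture has emerged for corpora that keep old data and continue to receive real data. Wang, Niu and Li (2026) call this setting contaminated recursive training (CRT). They give the rate $t^{-\min\{p,\alpha\}}$, up to a logarithm, for a learner with clean-data rate $p$ when a fraction $\alpha$ of each batch is real. Among their illustrations is a kernel density estimator (KDE) whose bandwidth follows a schedule fixed in advance.

In practice, smoothing parameters are chosen by holding out part of the corpus. Under CRT, a held-out point may have been generated from a training point, or a training point from the held-out one. Validation then rewards a model for staying close to its training data. That model produces still closer copies, which enter the next round of validation. This raises a question: \textit{does a model still converge when its own contaminated corpus decides how much it should smooth?} If not, a second question follows: \textit{can validation be repaired without knowing which data are synthetic, or how many?}

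We answer both for the Gaussian KDE with least-squares cross-validation. The feedback drives the bandwidth to zero at a polynomial speed of its own, which does not depend on the target. We identify this speed and obtain the exact almost sure error exponent. Besides the model-limited and data-limited regimes there is a validation-limited regime. From dimension five onward, part of that regime is complete collapse in total variation. We then find the smallest variance penalty that removes the regime in all dimensions.

Section 2 discusses earlier work. Section 3 states the results for ordinary cross-validation, Section 4 treats the penalty, and Section 5 describes what remains open. The proofs are in the Appendix.

\section{Previous Work}

The relevant literature concerns stability under accumulation, failure under accumulation, recursive kernel estimators, and cross-validation.

Gerstgrasser et al.\ (2024) and Dey and Donoho (2024) show that accumulating data keeps the error bounded in parametric models. With fresh real data, convergence is established by Bakshi and Chakraborty (2026) for categorical models and by Hardt (2026) at the population level. Amin et al.\ (2026) and Turgeman and Tirer (2026) analyze the pooled sample mean, whose error has order $t^{-\alpha}$ for $\alpha<1/2$. Each Fourier coefficient of our corpus obeys a recursion of that type. The difference is that its feedback strength is selected from the data, which couples all frequencies.

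On the negative side, Barzilai and Shamir (2025) construct families in which maximum likelihood is consistent on clean data but collapses under accumulation. Their families are built for the purpose, and no fresh real data arrive. Amin et al.\ (2026) exhibit a classification problem in which empirical risk minimization stalls despite fresh labels, with an error bounded below by a multiple of the inverse batch size.

Recursive KDEs are studied by Fu et al.\ (2024) and Kazdan et al.\ (2024). Without fresh data they also arise in predictive resampling (Battiston and Cappello, 2025; Hilbert, 2026; Christensen et al., 2026). These analyses do not cover a bandwidth that is cross-validated anew at each step.

Least-squares cross-validation is due to Rudemo (1982) and Bowman (1984). It is asymptotically optimal for independent data (Stone, 1984) and under mixing conditions (Hart and Vieu, 1990). Silverman (1986) and Chiu (1991) observed that many ties in a fixed sample force the selected bandwidth to zero. That observation is the closest classical relative of our mechanism, and the Fourier form of the criterion is also classical. Our corpus has no ties: its clusters and their scale are produced by the selector itself. Over-penalizing cross-validation is a familiar device (see Arlot and Lerasle, 2016), and our comparison argument follows the idea behind spreading speeds for monotone recursions (Weinberger, 1982).

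To our knowledge, this is the first proof that a standard density estimator with a standard tuning rule can collapse almost surely, for every smooth target, while all data are retained and a fixed share of them is fresh.

\section{Cross-Validation under Data Contamination}

We first define the learner and the training scheme. Let $K_h$ be the density of $\mathcal N(0,h^2I_d)$.

\begin{definition}[Cross-validated generator]\label{def:cv}
Given distinct points $Z_1,\dots,Z_n\in\RR^d$, put $f_h=n^{-1}\sum_iK_h(\cdot-Z_i)$ and
\[
\CV(h)=\int f_h^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(Z_i-Z_j).
\]
The learner returns $f_h$, where $h$ is a local minimizer of $\CV$ on $(0,1]$, chosen by any measurable rule. If $n=1$, it takes $h=1$.
\end{definition}

A global minimizer exists because $\CV(h)\to\infty$ as $h\to0$.

\begin{definition}[CRT; Wang, Niu and Li, 2026]
Fix integers $m_1\ge1$ and $m_2\ge0$, and set $m=m_1+m_2$ and $\alpha=m_1/m$. The corpus starts with $m_1$ independent draws from $\PP_0$. At step $t\ge0$ it has $n_t=m_1+tm$ points. The learner is applied to all of them and returns a distribution $\widehat\PP_t$ with density $\hat f_t$ and bandwidth $h_t$. Then $m_1$ draws from $\PP_0$ and $m_2$ draws from $\widehat\PP_t$, all independent given the past, are appended.
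\end{definition}

\begin{assumption}[Smooth target]\label{ass}
We have $d\ge2$, and $\PP_0$ has a density $f$ whose weak derivatives of order at most two lie in $L^1\cap L^2$.
\end{assumption}

Finite Gaussian mixtures satisfy this assumption. The clean-data rate is $p=2/(d+4)$. The next definition involves neither $f$ nor the batch size.

\begin{definition}[Feedback exponent and validation rate]\label{def:gamma}
Let $a=d/2+1$ and $\beta=1-\alpha$. Let $Y$ have density $y^{a-1}e^{-y}/\Gamma(a)$, and write $\EY$ for expectation over $Y$. For $\gamma>0$, put
\[
w_\gamma(y)=\int_0^1\exp\Big(2\beta\int_x^1e^{-yz^{-2\gamma}}\frac{dz}{z}\Big)dx,
\qquad
\Psi(\gamma)=\EY\big[(1-e^{-Y})w_\gamma(Y)\big]\in(0,\infty].
\]
The \emph{feedback exponent} and the \emph{validation rate} are
\[
\gamma_d(\alpha)=\inf\{\gamma>0:\Psi(\gamma)<1\},\qquad r=r_d(\alpha)=\frac{1-d\,\gamma_d(\alpha)}2 .
\]
\end{definition}

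The function $w_\gamma$ is the noise spectrum left in the corpus by bandwidths that shrink like $t^{-\gamma}$. The equation $\Psi(\gamma)=1$ says that cross-validation, applied to this spectrum, continues the same schedule.

\begin{theorem}[Exact rate under cross-validated CRT]\label{thm:rate}
Under Assumption \ref{ass}, almost surely,
\[
h_t=t^{-\max\{1/(d+4),\,\gamma_d(\alpha)\}+o(1)},
\qquad
\|\hat f_t-f\|_2=t^{-\min\{p,\,\alpha,\,r\}+o(1)},
\]
and
\[
\TV(\widehat\PP_t,\PP_0)\longrightarrow
\begin{cases}0,&r>0,\\ 1,&r<0.\end{cases}
\]
If $r<0$, the criterion $\CV_t$ at step $t$ satisfies $\min_{h\le1}\CV_t(h)\to-\infty$. In all cases $\widehat\PP_t\to\PP_0$ weakly.
\end{theorem}

The collapse is a form of memorization. Generated samples concentrate on small balls around the training points, which a fresh real sample misses with probability tending to one. At the global minimizer the estimated loss tends to $-\infty$ while the true loss tends to $+\infty$. Discrepancies that are continuous under weak convergence, such as Gaussian-kernel MMD, also miss the failure. The next theorem says when it occurs.

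\begin{theorem}[Critical dimension and critical fraction]\label{thm:phase}
For each $d\ge2$ there is $\alpha_d\ge0$ such that $r_d(\alpha)<0$ for $\alpha<\alpha_d$ and $r_d(\alpha)>0$ for $\alpha>\alpha_d$. Moreover:
\begin{enumerate}
\item[(i)] $\alpha_d>0$ if and only if $d\ge5$.
\item[(ii)] $\alpha_d\le\frac14-\frac1{2d}$, and $r_d(\alpha)\ge p$ whenever $\alpha\ge\frac13$.
\item[(iii)] As $d\to\infty$, $r_d(\alpha)\to2\alpha-\frac12$ for each $\alpha<\frac12$. Hence $\alpha_d\to\frac14$.
\end{enumerate}
\end{theorem}

A heuristic explains the value $1/4$. In high dimension the contamination acts mainly through pairs formed by a synthetic point and its parent. Each pair is rewarded twice, once for each member held out. Minimizing the criterion then sets $h_t^{-d/2}$ to about $2\beta$ times the average of its past values. This gives $h_t^{-d/2}\approx t^{1-2\alpha}$, so the variance $1/(th_t^d)$ is about $t^{1-4\alpha}$.

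\medskip
\noindent\textbf{Comparison to the model-agnostic bound.}
The $L^2$ distance is convex. Theorem \ref{thm:rate} with $\alpha=1$ shows that our learner attains every rate below $p$ on clean data from the convex class $\{\PP_0\}$. Thus the hypotheses of the in-probability version of Theorem 3.4 of Wang, Niu and Li (2026) hold as written, yet for $\alpha<\alpha_d$ the error diverges. Their argument applies the clean-data bound to the accumulated corpus. This requires an additional hypothesis, because the corpus is dependent and earlier generators need not belong to the class. Theorem \ref{thm:rate} shows that, for this learner, their exponent is correct exactly when $r\ge\min\{p,\alpha\}$, and that it is then sharp.

\section{Penalized Cross-Validation under Data Contamination}

We now modify the criterion, using no labels, no time stamps and no knowledge of $\alpha$.

\begin{definition}[Penalized cross-validation]\label{def:pen}
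For $\omega\ge0$, replace $\CV$ in Definition \ref{def:cv} by
\[
\CV(h)+\omega\,\frac{\|K_h\|_2^2}{n}=\CV(h)+\frac{\omega}{(4\pi)^{d/2}\,nh^d}.
\]
Put $\gamma_d(\alpha,\omega)=\inf\{\gamma>0:\Psi(\gamma)<1+\omega2^{-a}\}$.
\end{definition}

The added term is $\omega$ times the usual leading term of the integrated variance.

\begin{theorem}[Sharp penalty]\label{thm:pen}
Under Assumption \ref{ass}, Theorem \ref{thm:rate} holds for the penalized learner with $\gamma_d(\alpha,\omega)$ in place of $\gamma_d(\alpha)$, including in the definition of $r$. Moreover:
\begin{enumerate}
\item[(i)] If $\omega\ge1/3$, then for every $d\ge2$ and every $\alpha>0$, almost surely
\[
\|\hat f_t-f\|_2=t^{-\min\{p,\alpha\}+o(1)}.
\]
\item[(ii)] If $\omega<1/3$ and $\alpha<(1-3\omega)/4$, then in all sufficiently large dimensions $\TV(\widehat\PP_t,\PP_0)\to1$ almost surely.
\end{enumerate}
\end{theorem}

The penalty costs little on clean data. In the usual approximation $Ah^4+B/(nh^d)$ to the mean integrated squared error, $\omega=1/3$ multiplies the selected bandwidth by $(4/3)^{1/(d+4)}$. This multiplies the approximate risk by $(4/3)^u(1-u/4)$ with $u=4/(d+4)$, which is at most $1.011$.

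\section{Discussion and Future Work}

Keeping all data and adding real data at a steady rate does not protect a learner whose tuning is inside the feedback loop. For the cross-validated KDE, a real-data fraction of one quarter suffices for convergence in every dimension $d\ge2$, and no smaller fraction does. A small penalty removes the requirement.

Several questions remain. First, the results are asymptotic, and we do not estimate the corpus size at which the effect becomes visible. We also do not determine the total variation limit at the boundary $r=0$. Second, the proof averages over spheres in frequency space and so excludes $d=1$. Third, the double counting of parent--child pairs suggests that validating only on later data would behave differently. That rule, likelihood-based validation, and early stopping for neural generators are natural next cases.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
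Amin, K., Bie, A., Kong, W., Syed, U. and Vassilvitskii, S. (2026). Learning from synthetic data: limitations of ERM. arXiv:2601.15468.

Arlot, S. and Lerasle, M. (2016). Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. \emph{J. Mach. Learn. Res.} 17.

Bakshi, S. and Chakraborty, S. (2026). From collapse to improvement: statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531.

Barzilai, D. and Shamir, O. (2025). When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.

Battiston, M. and Cappello, L. (2025). Bayesian predictive inference beyond martingales. arXiv:2507.21874.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. \emph{Biometrika} 71.

Chiu, S.-T. (1991). The effect of discretization error on bandwidth selection for kernel density estimation. \emph{Biometrika} 78.

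Christensen, D., Svardal, T., R{\o}nneberg, L. and Stoltenberg, E. A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927.

Dey, A. and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. Preprint.

Fu, S., Zhang, S., Wang, Y., Tian, X. and Tao, D. (2024). Towards theoretical understandings of self-consuming generative models. arXiv:2402.11778.

Gerstgrasser, M. et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hardt, M. (2026). Retraining seeks stable signals. arXiv:2607.15623.

Hart, J. D. and Vieu, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. \emph{Ann. Statist.} 18.

Hilbert, T. (2026). Predictive inference via kernel density estimates. arXiv:2605.14008.

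Kazdan, J. et al. (2024). Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. \emph{Scand. J. Statist.} 9.

Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. \emph{Nature} 631.

Silverman, B. W. (1986). \emph{Density Estimation for Statistics and Data Analysis}. Chapman and Hall.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12.

Turgeman, R. and Tirer, T. (2026). Model collapse is avoidable even as real data vanishes: a sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.

Wang, K., Niu, H. and Li, D. (2026). Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065.

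Weinberger, H. F. (1982). Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.} 13.
\par}

\appendix
\section*{\LARGE Appendix}

Appendix A proves Theorem \ref{thm:rate} for every penalty $\omega\ge0$. Appendix B analyzes $\Psi$ and proves Theorem \ref{thm:phase}. Appendix C completes the proof of Theorem \ref{thm:pen}.

\section{Exact Rate: Theoretical Details and Proof}

Fix $\omega\ge0$ and let $\CV_t$ be the penalized criterion at step $t$. Write
\[
\gamma_d=\gamma_d(\alpha,\omega),\qquad \gamma_*=\max\{1/(d+4),\gamma_d\},\qquad \Lambda=1+\omega2^{-a}.
\]
If $\beta>0$, then $\Psi$ is nonincreasing, and strictly decreasing where finite. If $\beta=0$, then $\Psi\equiv1-2^{-a}$ and $\gamma_d=0$. In both cases
\begin{equation}\label{eq:sign}
\Psi(\gamma)<\Lambda\ \text{ for }\gamma>\gamma_d,\qquad \Psi(\gamma)>\Lambda\ \text{ for }0<\gamma<\gamma_d .
\end{equation}
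Constants $c,C>0$ are deterministic and may depend on $f,d,m_1,m_2,\omega$ and on fixed auxiliary parameters. ``Eventually'' means almost surely for all large $t$. We write $[X]_q=(\EE|X|^q)^{1/q}$, and $\FF_t$ is generated by the first $n_t$ points.

\subsection{Fourier form}

Let $\varphi$ be the characteristic function of $\PP_0$. Assumption \ref{ass} gives
\begin{equation}\label{eq:phi}
|\varphi(\xi)|\le C(1+|\xi|)^{-1},\qquad \int|\xi|^4|\varphi(\xi)|^2\,d\xi<\infty .
\end{equation}
For a probability measure $\mu$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\sigma_\rho$ be the uniform probability measure on $\{|\xi|=\rho\}$, and abbreviate $\|\cdot\|_{\sigma_\rho}$ to $\|\cdot\|_\rho$. The notation $\|\cdot\|_2$ always refers to Lebesgue measure. Put
\[
S_t(\xi)=\sum_{j\le n_t}e^{i\xi\cdot Z_j},\qquad I_t(\rho)=\frac{\|S_t\|_\rho^2}{n_t}\le n_t,\qquad \kappa_t=\frac{n_t}{n_t-1}\quad(t\ge1).
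\]
With $\lambda=e^{-h^2|\xi|^2/2}$, Fourier inversion gives
\[
n_t\CV_t(h)=(2\pi)^{-d}\int\big[\lambda^2(I_t+\omega)-2\kappa_t\lambda(I_t-1)\big]d\xi .
\]
Differentiate in $h$, substitute $y=h^2|\xi|^2/2$, and write $\varrho=\sqrt{2Y}/h$. This gives
\begin{equation}\label{eq:D}
\CV_t'(h)=\frac{c\,D_t(h)}{n_th^{d+1}},\qquad
D_t(h)=\EY\big[(\kappa_t-e^{-Y})I_t(\varrho)\big]-\kappa_t-\omega2^{-a}.
\end{equation}
Thus $D_t(h_t)\le0$, with equality if $h_t<1$. The law of $\varrho$ has density $c(h\rho)^{d+2}e^{-h^2\rho^2/2}$ with respect to $d\rho/\rho$, which is bounded uniformly in $h$. For any function $F$,
\begin{equation}\label{eq:polar}
\EY\big[(1-e^{-Y})\|F\|_\varrho^2\big]=c\,h^{d+2}\int|\xi|^2\lambda(1-\lambda)|F|^2\,d\xi .
\end{equation}

Let $\lambda_t=e^{-h_t^2|\xi|^2/2}$ and $g_t=1+m_2\lambda_t/n_t$. The characteristic function of $\widehat\PP_t$ is $\lambda_tS_t/n_t$. Hence
\[
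S_0=m_1\varphi+\Delta_0,\qquad S_{t+1}=g_tS_t+m_1\varphi+\Delta_{t+1},
\]
where the $\Delta_k(\xi)$ are martingale differences bounded by $2m$. Put $G_{k,t}=\prod_{j=k}^{t-1}g_j$, so that $1\le G_{k,t}\le C(n_t/n_k)^\beta$. Then
\[
S_t=b_t\varphi+N_t,\qquad b_t=m_1\sum_{k\le t}G_{k,t},\qquad N_t=\sum_{k\le t}G_{k,t}\Delta_k .
\]
We have $b_t\ge m_1(t+1)\ge\alpha n_t$. Also $b_0=n_0$ and $n_{t+1}-b_{t+1}=g_t(n_t-b_t)+m_2(1-\lambda_t)$, so
\begin{equation}\label{eq:bias}
n_t-b_t=m_2\sum_{k<t}G_{k+1,t}(1-\lambda_k)\ge0 .
\end{equation}
The weight $G_{k,t}$ depends on data arriving after step $k$. To handle this, put $M_u=\sum_{k\le u}\Delta_k$ and sum by parts:
\begin{equation}\label{eq:abel}
N_t=\sum_{u\le t}c_uM_u,\qquad c_t=1,\qquad
0\le c_u=G_{u,t}-G_{u+1,t}\le C\Big(\frac{n_t}{n_u}\Big)^{\beta}\frac{\lambda_u}{n_u}\quad(u<t).
\end{equation}
The functions $G_{k,t}$, $b_t$ and $c_u$ are real and constant on each sphere $\{|\xi|=\rho\}$.

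\begin{lemma}[A crude lower bound]\label{lem:crude}
Eventually $h_t\ge e^{-t^2}$.
\end{lemma}

\begin{proof}
Let $\ell_t>0$ be the minimum of $1$ and all distances between corpus points. Separating the diagonal terms in $\CV_t$ and differentiating gives
\[
h^{d+1}\CV_t'(h)\le-c/n_t+Ce^{-\ell_t^2/(8h^2)} .
\]
For large $t$ this is negative on $(0,\ell_t/n_t]$, so $h_t\ge\ell_t/n_t$.

Given $\FF_t$, a new point falls in a prescribed ball of radius $h_tt^{-3}$ with probability at most $Ct^{-3}$. For a synthetic point this follows from $\hat f_t\le Ch_t^{-d}$, and for a real point from $f\in L^2$ and $d\ge2$. Each step creates $O(t)$ new pairs. By Borel--Cantelli, eventually
\[
\ell_{t+1}\ge\min\{\ell_t,h_tt^{-3}\}\ge\ell_t/(n_tt^3).
\]
Hence $\log(1/h_t)=O(t\log t)$.
\end{proof}

\subsection{The noise on a sphere}

We use Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11): for martingale differences $\chi_1,\dots,\chi_v$ and $q\ge2$,
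\begin{equation}\label{eq:burk}
\Big[\max_{u\le v}\Big|\sum_{k\le u}\chi_k\Big|\Big]_q\le C_q\Big(\Big[\sum_k\EE(|\chi_k|^2\mid\FF_{k-1})\Big]_{q/2}^{1/2}+\big[\max_k|\chi_k|\big]_q\Big).
\end{equation}
Apply it at each $\xi$, and then use Jensen's inequality and \eqref{eq:abel}. For every deterministic probability measure $\mu$,
\begin{equation}\label{eq:mom}
\big[\max_{u\le t}\|M_u\|_\mu\big]_q\le C_q\sqrt{n_t},\qquad
\big[\|N_t\|_\mu\big]_q\le C_q\,n_t^{\max\{\beta,1/2\}}\log(t+2)\le C_q'\,n_t^{1-\alpha/3}.
\end{equation}
The constants do not depend on $\mu$. By Borel--Cantelli, for any deterministic sequence $\mu_t$, almost surely
\begin{equation}\label{eq:as}
\|M_t\|_{\mu_t}\le t^{1/2+o(1)},\qquad \|N_t\|_{\mu_t}/n_t\to0 .
\end{equation}

The next lemma says that, on a large sphere, the increments of $M$ are nearly orthogonal whatever bandwidths were used. Write $\langle x,x'\rangle=\operatorname{Re}\int\bar xx'\,d\sigma_\rho$, and put
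\[
\delta=\alpha/12,\qquad e_u=\sqrt{n_u}\,(\rho^{-\delta}+n_u^{-\delta}).
\]

\begin{lemma}[Near orthogonality]\label{lem:gram}
For $\rho\ge1$, $q\ge2$, $u\le v$ and deterministic $x$ with $\|x\|_\rho\le1$,
\[
\big[\langle M_u,M_v\rangle-n_u\big]_q\le C_qe_ue_v,\qquad \big[\langle x,M_u\rangle\big]_q\le C_qe_u .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\xi-\xi'$ for independent $\xi,\xi'\sim\sigma_\rho$. Since $d\ge2$, the ball of radius $s$ about the origin has $\nu$-measure at most $Cs/\rho$. By \eqref{eq:phi}, $\|\varphi\|_\rho+\|\varphi\|_\nu\le C\rho^{-1/2}$. Put $F_k=|\varphi|+|N_k|/n_k$ and $\zeta_k=\|F_k\|_\rho+\|F_k\|_\nu$. By \eqref{eq:mom},
\[
[\zeta_k]_q\le C_q(\rho^{-4\delta}+n_k^{-4\delta}).
\]
Given $\FF_k$, each new point $Z$ has a characteristic function $\phi$ with $|\phi|\le\min\{1,F_k\}$. For any $\FF_k$-measurable $x$, Cauchy--Schwarz gives
\[
\EE\Big(\Big|\int\bar x(\xi)e^{i\xi\cdot Z}d\sigma_\rho\Big|^2\Bigm|\FF_k\Big)
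=\iint\bar x(\xi)x(\xi')\phi(\xi-\xi')\,d\sigma_\rho\,d\sigma_\rho\le\|x\|_\rho^2\|\phi\|_\nu .
\]
Also $\EE(\|e^{i\xi\cdot Z}-\phi\|_\rho^2\mid\FF_k)=1-\|\phi\|_\rho^2$. Summing over the $m$ conditionally independent new points,
\begin{equation}\label{eq:cond}
\EE(\langle x,\Delta_{k+1}\rangle^2\mid\FF_k)\le m\zeta_k\|x\|_\rho^2,\qquad
\big|\EE(\|\Delta_{k+1}\|_\rho^2\mid\FF_k)-m\big|\le m\zeta_k .
\end{equation}
For predictable $x_k$, the first bound, \eqref{eq:burk} and H\"older's inequality yield
\begin{equation}\label{eq:pred}
\Big[\sum_{k=1}^v\langle x_k,\Delta_k\rangle\Big]_q\le C_q\big[\max_{k\le v}\|x_k\|_\rho\big]_{2q}\sqrt{n_v}\,(\rho^{-2\delta}+n_v^{-2\delta}).
\end{equation}
Taking $x_k=x$ proves the second claim, since $\Delta_0$ is bounded and $e_u\ge1$. For the first claim, write
\[
\langle M_u,M_v\rangle-n_u=(\|\Delta_0\|_\rho^2-n_0)+\sum_{k=1}^u(\|\Delta_k\|_\rho^2-m)+\sum_{k=1}^v\langle x_k,\Delta_k\rangle,
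\]
where $x_k=2M_{k-1}$ for $k\le u$ and $x_k=M_u$ for $k>u$. By \eqref{eq:burk} and \eqref{eq:cond}, the first two terms together have $q$-norm at most
\[
C_q\sqrt{n_u}+C_qn_u(\rho^{-4\delta}+n_u^{-4\delta})\le C_q'e_u^2\le C_q'e_ue_v .
\]
By \eqref{eq:mom} and \eqref{eq:pred}, the last term has $q$-norm at most $C_q\sqrt{n_un_v}(\rho^{-2\delta}+n_v^{-2\delta})\le C_qe_ue_v$.
\end{proof}

With $n_{-1}=0$, define
\[
V_t(\rho)=\sum_{k\le t}(n_k-n_{k-1})G_{k,t}^2=\sum_{u,v\le t}c_uc_v\,n_{\min\{u,v\}}\ \ge n_t .
\]
Call $\rho$ \emph{$\epsilon$-admissible at time $t$} if $\rho\le e^{t^3}$ and $\rho h_k\ge t^\epsilon$ for all $k\le t^\epsilon$. This implies $\rho\ge t^\epsilon$.

\begin{lemma}[Noise spectrum]\label{lem:spec}
Fix $\epsilon\in(0,1)$. Almost surely there are sets $B_t$, with $\int_{B_t}d\rho/\rho\le t^{-2}$ for large $t$, such that uniformly over $\epsilon$-admissible $\rho\notin B_t$,
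\[
\|N_t\|_\rho^2=(1+o(1))V_t(\rho),\qquad \min_{b\in\RR}\|N_t+b\varphi\|_\rho^2=(1+o(1))V_t(\rho).
\]
\end{lemma}

\begin{proof}
Let $\eta=\epsilon\delta/2$ and $x_\rho=\varphi/\|\varphi\|_\rho$, taken to be $0$ if the norm vanishes. Let $B_t$ be the set of $\rho\in[1,e^{t^3}]$ for which one of the inequalities
\[
|\langle M_u,M_v\rangle-n_u|\le t^{2\eta}e_ue_v,\qquad|\langle x_\rho,M_u\rangle|\le t^\eta e_u\qquad(u\le v\le t)
\]
fails. By Lemma \ref{lem:gram} and Fubini, $\EE\int_{B_t}d\rho/\rho\le C_qt^{5-q\eta}$ for every $q$. Markov's inequality and Borel--Cantelli give the bound on $B_t$.

Now fix an outcome and an admissible $\rho\notin B_t$. Put $U=\sum_uc_ue_u$. Since the $c_u$ are nonnegative and constant on the sphere, \eqref{eq:abel} gives
\[
\big|\|N_t\|_\rho^2-V_t\big|\le t^{2\eta}U^2,\qquad|\langle x_\rho,N_t\rangle|\le t^\eta U .
\]
It therefore suffices to show $t^\eta U=o(\sqrt{V_t})$. Summation by parts gives
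\[
U\le C\sum_{k\le t}G_{k,t}\,n_k^{-1/2}(\rho^{-\delta}+n_k^{-\delta}).
\]
By Cauchy--Schwarz, the terms containing $\rho^{-\delta}$ total at most $Ct^{-\epsilon\delta}\sqrt{V_t\log t}$. Let $s=\lfloor t^\epsilon\rfloor$. In the same way, the remaining terms with $k>s$ total at most $Cs^{-\delta}\sqrt{V_t}$. For $k\le s$, admissibility gives $\lambda_k\le e^{-t^{2\epsilon}/2}$, so $G_{0,t}\le2G_{s,t}$ for large $t$. Since $V_t\ge n_sG_{s,t}^2$, the remaining terms with $k\le s$ total at most $CG_{s,t}s^{1/2-\delta}\le Cs^{-\delta}\sqrt{V_t}$. Thus $U\le Ct^{-2\eta}\sqrt{V_t\log t}$.
\end{proof}

\subsection{The bandwidth}

Define a discrete version of $w_\gamma$ by
\[
w_{\gamma,t}(y)=\sum_{k\le t}\frac{n_k-n_{k-1}}{n_t}\prod_{j=k}^{t-1}\Big(1+\frac{m_2}{n_j}e^{-y(n_t/n_j)^{2\gamma}}\Big)^2 .
\]
The function $z\mapsto e^{-yz^{-2\gamma}}$ is increasing, and $m/n_j=\log(n_{j+1}/n_j)+O(n_j^{-2})$. So the $k$th product is at most $C$ times the integrand defining $w_\gamma$, evaluated at $x=n_k/n_t$. That integrand is decreasing in $x$ and is bounded for each $y>0$. Riemann sums now give
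\begin{equation}\label{eq:profile}
w_{\gamma,t}(y)\le Cw_\gamma(y),\qquad w_{\gamma,t}(y)\to w_\gamma(y).
\end{equation}
Since $V_t$ is nonincreasing in each past bandwidth,
\begin{equation}\label{eq:mono}
n_j^\gamma h_j\ge n_t^\gamma h\ \text{ for all }j<t\quad\Longrightarrow\quad V_t(\sqrt{2y}/h)\le n_t\,w_{\gamma,t}(y).
\end{equation}
The same implication holds with both inequalities reversed.

\medskip\noindent\textbf{Step 1: Lower bound on $h_t$.}
Fix $\gamma>\gamma_*$. We show that only finitely many $t$ satisfy
\begin{equation}\label{eq:record}
n_t^\gamma h_t\le\min\big\{1,\ \min_{j<t}n_j^\gamma h_j\big\}.
\end{equation}
Choose $\theta$ with $2/(d+4)<\theta<\min\{1,2\gamma\}$, and then $\epsilon\in(0,1)$ with $\gamma(1-\epsilon)-\theta/2>\epsilon$. Suppose that a large $t$ satisfies \eqref{eq:record}. Take $h=h_t$ in \eqref{eq:D}, and let
\[
\mathcal E=\{t^{-\theta}\le Y\le t,\ \varrho\notin B_t\}.
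\]
We have $I_t\le n_t$ and $\kappa_t-e^{-Y}\le\min\{2,Y+2/n_t\}$. So the complement of $\mathcal E$ contributes at most
\[
C\big(t^{1-\theta(a+1)}+t^{-\theta a}+te^{-t/2}+t^{-1}\big)=o(1)
\]
to the expectation in \eqref{eq:D}. Here we used $a+1=(d+4)/2$.

On $\mathcal E$ the radius $\varrho$ is $\epsilon$-admissible. Indeed, Lemma \ref{lem:crude} gives $\varrho\le e^{t^3}$, and for $k\le t^\epsilon$, \eqref{eq:record} gives $\varrho h_k\ge\sqrt{2Y}(n_t/n_k)^\gamma\ge t^\epsilon$. By Lemma \ref{lem:spec}, \eqref{eq:mono} and $\theta<1$, uniformly on $\mathcal E$,
\[
\sqrt{I_t(\varrho)}\le(1+o(1))\sqrt{w_{\gamma,t}(Y)}+\sqrt{n_t}\,\|\varphi\|_\varrho,\qquad
\kappa_t-e^{-Y}=(1+o(1))(1-e^{-Y}).
\]
By \eqref{eq:phi} and \eqref{eq:polar},
\[
n_t\,\EY\big[(1-e^{-Y})\|\varphi\|_\varrho^2\big]\le Cn_th_t^{d+4}\le Cn_t^{1-\gamma(d+4)}\to0 .
\]
Minkowski's inequality, \eqref{eq:profile} and dominated convergence now give $D_t(h_t)\le\Psi(\gamma)-\Lambda+o(1)$. This is negative by \eqref{eq:sign}. But $h_t<1$, so $D_t(h_t)=0$, a contradiction.

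The right side of \eqref{eq:record} is therefore eventually constant, and almost surely
\begin{equation}\label{eq:low}
\inf_tn_t^\gamma h_t>0\qquad(\gamma>\gamma_*).
\end{equation}

\noindent\textbf{Step 2: Upper bound from the signal.}
By \eqref{eq:polar}, for $h\le1$,
\[
D_t(h)\ge c\,n_th^{d+4}\int_{|\xi|\le1}|\xi|^4|S_t/n_t|^2\,d\xi-2-\omega .
\]
By \eqref{eq:as} and $b_t\ge\alpha n_t$, the integral is eventually at least $\frac12\alpha^2\int_{|\xi|\le1}|\xi|^4|\varphi|^2\,d\xi>0$. Hence there is $C_0$ such that eventually
\begin{equation}\label{eq:signal}
D_t(h)\ge1\quad\text{for all }h\in[C_0n_t^{-1/(d+4)},1].
\end{equation}
In particular, eventually $h_t\le C_0n_t^{-1/(d+4)}$.

\medskip\noindent\textbf{Step 3: Upper bound from the feedback.}
Suppose $\gamma_d>0$ and fix $\gamma\in(0,\gamma_d)$. We claim that for some $c>0$, eventually
\begin{equation}\label{eq:feedback}
D_t(h)\ge c\quad\text{for all }h\le1\text{ with }n_t^\gamma h\ge\max_{j<t}n_j^\gamma h_j .
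\end{equation}
By \eqref{eq:signal} we may assume $h\le C_0n_t^{-1/(d+4)}$. By \eqref{eq:sign}, choose $L$ such that
\[
\Psi_L:=\EY\big[(1-e^{-Y})w_\gamma(Y);\ 1/L\le Y\le L\big]>\Lambda .
\]
For $Y$ in this range, $ct^{1/(d+4)}\le\varrho\le Ct^\gamma/h_0$. Together with \eqref{eq:low}, this shows that $\varrho$ is eventually $\epsilon$-admissible for a small fixed $\epsilon$. The second assertion of Lemma \ref{lem:spec} and the reverse of \eqref{eq:mono} give
\[
I_t(\varrho)\ge(1-o(1))\,w_{\gamma,t}(Y)\qquad(\varrho\notin B_t).
\]
The functions $w_{\gamma,t}$ are uniformly bounded on $[1/L,L]$, so omitting $B_t$ costs $o(1)$. Thus $D_t(h)\ge\Psi_L-\Lambda-o(1)$ uniformly in $h$, which proves \eqref{eq:feedback}.

Since $D_t(h_t)\le0$, the sequence $n_t^\gamma h_t$ reaches a new maximum only finitely often. So almost surely
\begin{equation}\label{eq:up}
\sup_tn_t^\gamma h_t<\infty\qquad(0<\gamma<\gamma_d).
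\end{equation}
Steps 1--3, applied to rational $\gamma$, give $h_t=t^{-\gamma_*+o(1)}$.

\subsection{The error}

Put $r_*=(1-d\gamma_*)/2=\min\{p,r\}$. The Fourier transform of $\hat f_t-f$ is
\begin{equation}\label{eq:err}
\lambda_tN_t/n_t-(1-\lambda_tb_t/n_t)\varphi .
\end{equation}

\noindent\textbf{Step 4: Upper bound.}
By \eqref{eq:bias},
\[
0\le1-\frac{\lambda_tb_t}{n_t}\le C|\xi|^2\Big(h_t^2+\frac1{n_t}\sum_{k<t}\Big(\frac{n_t}{n_k}\Big)^\beta h_k^2\Big)\le|\xi|^2\,t^{-\min\{\alpha,2\gamma_*\}+o(1)}.
\]
Since $2\gamma_*\ge p\ge r_*$, \eqref{eq:phi} shows that the second term of \eqref{eq:err} has $L^2$ norm at most $t^{-\min\{\alpha,r_*\}+o(1)}$.

For $\gamma>\gamma_*$, eventually $\lambda_u^2\le\exp(-n_u^{-2\gamma}|\xi|^2)$. The right side is $Cn_u^{d\gamma}$ times a deterministic probability density. So \eqref{eq:as} gives $\|\lambda_uM_u\|_2\le u^{1-r_*+o(1)}$. By \eqref{eq:abel},
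\[
\|\lambda_tN_t\|_2\le\|\lambda_tM_t\|_2+C\sum_{u<t}\Big(\frac{n_t}{n_u}\Big)^\beta\frac{\|\lambda_uM_u\|_2}{n_u}\le t^{1-\min\{\alpha,r_*\}+o(1)} .
\]
Plancherel's identity gives the upper bound on $\|\hat f_t-f\|_2$.

\medskip\noindent\textbf{Step 5: Lower bound.}
On each sphere, \eqref{eq:err} equals $(\lambda_t/n_t)(N_t+b\varphi)$ for a real $b$. Suppose $t^\tau\le\rho_t\le t^{1/\tau}$ for a fixed $\tau>0$. By \eqref{eq:low}, the whole band $[\rho_t,2\rho_t]$ is eventually $\epsilon$-admissible for a small fixed $\epsilon$. Lemma \ref{lem:spec} then gives
\[
\|\hat f_t-f\|_2^2\ge c\,\rho_t^d\,n_t^{-2}\min_{\rho\in[\rho_t,2\rho_t]}\lambda_t^2V_t(\rho).
\]
First take $\rho_t=1/h_t$. Since $V_t\ge n_t$, the bound is at least $c/(n_th_t^d)=t^{-2r_*+o(1)}$.

Next take $\rho_t=t^\tau$ with $\tau$ small, and let $k=\lceil t^{2(d+4)\tau}\rceil$. By Step 2, $\lambda_j\ge1-Ct^{-2\tau}$ on the band for $k\le j\le t$. Hence $V_t\ge G_{k,t}^2\ge c(t/k)^{2\beta}$, and the bound is at least $ct^{-2\alpha-4(d+4)\tau}$. Letting $\tau\to0$ completes the proof of the $L^2$ rate.

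\medskip\noindent\textbf{Step 6: The remaining assertions.}
If $r>0$, then $\hat f_t\to f$ in $L^2$. So $\TV(\widehat\PP_t,\PP_0)=\int(f-\hat f_t)_+\to0$ by dominated convergence in measure.

Suppose $r<0$, so that $d\gamma_d>1$. The union of the balls of radius $h_t\log t$ around the corpus points has $\widehat\PP_t$-probability tending to one. Its volume is at most $t^{1-d\gamma_d+o(1)}$, so its $\PP_0$-probability tends to zero. Hence $\TV(\widehat\PP_t,\PP_0)\to1$.

Still for $r<0$, take $\gamma\in(1/d,\gamma_d)$ and let $A$ be the supremum in \eqref{eq:up}. By \eqref{eq:D} and \eqref{eq:feedback},
\[
\CV_t(1)-\CV_t(An_t^{-\gamma})\ge\frac c{n_t}\int_{An_t^{-\gamma}}^1h^{-d-1}\,dh\to\infty .
\]
Since $\CV_t(1)\le C$, the minimum of $\CV_t$ tends to $-\infty$.

Finally, in all cases \eqref{eq:as} and the first display of Step 4 show that \eqref{eq:err} tends to zero in $L^2$ on every ball. It is also bounded by $2$. So integrals of Schwartz functions converge, and $\widehat\PP_t\to\PP_0$ weakly. \qed

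\section{Critical Dimension: Theoretical Details and Proof}

Here $\alpha$ ranges over all of $[0,1]$. Let $R=e^{2\gamma X}$ with $X$ standard exponential, and let $R_1,R_2,\dots$ be independent copies of $R$. Put
\[
T_0=0,\qquad T_k=R_k(1+T_{k-1}),\qquad J(z)=(1+z)^{-a}-(2+z)^{-a}.
\]
In the definition of $w_\gamma$, substitute $z=e^{-s}$, expand the outer exponential, and integrate over $x$:
\[
w_\gamma(y)=1+\sum_{k\ge1}(2\beta)^k\int_{0<s_1<\dots<s_k}e^{-s_k}\exp\Big(-y\sum_{j\le k}e^{2\gamma s_j}\Big)ds=\sum_{k\ge0}(2\beta)^k\,\EE e^{-yT_k}.
\]
The last step holds because $T_k$ has the law of $R_1+R_1R_2+\dots+R_1\cdots R_k$. Since $\EY[(1-e^{-Y})e^{-zY}]=J(z)$, we get
\[
\Psi(\gamma)=1+2^{-a}\big(\Phi(\gamma)-1\big),\qquad \Phi(\gamma):=2^a\sum_{k\ge1}(2\beta)^k\,\EE J(T_k).
\]
Thus $\gamma_d(\alpha,\omega)=\inf\{\gamma>0:\Phi(\gamma)<1+\omega\}$. Because $T_k\ge R_1\cdots R_k$,
\begin{equation}\label{eq:geo}
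\EE\,T_k^{-a-1}\le\big(1+\gamma(d+4)\big)^{-k}.
\end{equation}
Also $J(z)\le az^{-a-1}$. So $\Phi$ is finite and jointly continuous for $\gamma>1/(d+4)$ and $\beta\in[0,1]$, and it is strictly increasing in $\beta$ there.

We bound $\Phi$ with test functions. For $\psi:[1,\infty)\to[0,\infty)$ of class $C^1$, with $\psi$ and $x\psi'$ bounded, define
\[
\TT\psi(x)=\psi(x)\Big(1+\frac{\gamma(d+2)x}{1+x}\Big)-2\gamma x\psi'(x)+2\beta\Big(\frac{1+x}{2+x}\Big)^a\big(1-\psi(x+1)\big)-2\beta .
\]

\begin{lemma}[Test functions]\label{lem:test}
(a) If $\TT\psi>0$ on $(1,\infty)$, then $\Phi(\gamma)<\psi(1)$.

(b) If $\TT\psi<0$ on $(1,\infty)$, $\psi(x)=O(1/x)$ and $\gamma>1/(d+4)$, then $\Phi(\gamma)>\psi(1)$.
\end{lemma}

\begin{proof}
Put $H(x)=(1+x)^{-a}\psi(x)$ and $Q(x)=(1+x)^{-a}\TT\psi(x)$. Direct differentiation gives
\[
H(x)-2\gamma xH'(x)=2\beta J(x)+2\beta H(1+x)+Q(x).
\]
Integrating the derivative of $s\mapsto e^{-s}H(xe^{2\gamma s})$ over $(0,\infty)$ yields
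\[
H(x)=\EE\big[2\beta J(Rx)+2\beta H(1+Rx)+Q(Rx)\big].
\]
Iterate $n$ times from $x=1$:
\[
2^{-a}\psi(1)=\sum_{k=1}^n(2\beta)^k\EE J(T_k)+\sum_{k=1}^n(2\beta)^{k-1}\EE Q(T_k)+(2\beta)^n\EE H(1+T_n).
\]
In case (a), the last two terms total at least $\EE Q(T_1)>0$. In case (b), the middle sum is at most $\EE Q(T_1)<0$, and the last term tends to zero by \eqref{eq:geo}. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Let $\alpha_d=\inf\{\alpha\in[0,1]:\Phi(1/d)<1\}$. By continuity and monotonicity, $\gamma_d(\alpha)>1/d$ for $\alpha<\alpha_d$ and $\gamma_d(\alpha)<1/d$ for $\alpha>\alpha_d$. This is the first assertion.

\medskip\noindent\textbf{Part (i).}
Take $\gamma=1/d$ and $\beta=1$. It suffices to show that $\Phi<1$ for $d\le4$ and $\Phi>1$ for $d\ge5$. With these parameters,
\[
\TT\psi(x)=\psi(x)\Big(1+\Big(1+\frac2d\Big)\frac x{1+x}\Big)-\frac2d\,x\psi'(x)+2\Big(\frac{1+x}{2+x}\Big)^{d/2+1}\big(1-\psi(x+1)\big)-2 .
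\]
If $\psi$ is nonincreasing with values in $[0,1]$, this expression is nonincreasing in $d$. So we need only two such functions with $\psi(1)=1$: one with $\TT\psi>0$ at $d=4$, and one with $\TT\psi<0$ at $d=5$. Write $u=x-1\ge0$.

\smallskip\noindent\emph{Case 1: $d=4$.}
Put $s=x+1$ and $\psi=7s/(s^2+7s-4)$. This is decreasing, since $7/\psi=s+7-4/s$, and it equals $1$ at $x=1$. We compute
\begin{align*}
\TT\psi&=\frac{2s^3(s^2+2s-3)}{(s+1)^3(s^2+9s+4)}-\frac{4s^4+14s^3-53s^2+35s+8}{2(s^2+7s-4)^2}\\
&=\frac{\Pi}{2(s+1)^3(s^2+9s+4)(s^2+7s-4)^2},
\end{align*}
where
\[
\Pi=2u^8+45u^7+307u^6+654u^5-196u^4-1031u^3+2971u^2+6188u+1876 .
\]
The arithmetic--geometric mean inequality gives $307u^6+2971u^2\ge196u^4$ and $654u^5+6188u\ge1031u^3$. Hence $\Pi>0$, and Lemma \ref{lem:test}(a) applies for all $d\le4$.

\smallskip\noindent\emph{Case 2: $d=5$.}
Put $\psi=4/(x+3)$. Bernoulli's inequality gives $\big(\frac{1+x}{2+x}\big)^{7/2}\le\frac{2(x+1)}{2x+9}$. Therefore
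\begin{align*}
\TT\psi&\le\frac{4(14x^2+43x+15)}{5(x+1)(x+3)^2}-\frac{30x+72}{(2x+9)(x+4)}\\
&=-\frac{2(19u^4+133u^3+140u^2-274u+240)}{5(x+1)(x+3)^2(2x+9)(x+4)} .
\end{align*}
This is negative because $274^2<4\cdot140\cdot240$. Lemma \ref{lem:test}(b) applies for all $d\ge5$.

\medskip\noindent\textbf{Part (ii).}
For $\psi\equiv1$ we have $\TT\psi=\gamma(d+2)\frac{x}{1+x}-(1-2\alpha)$. This is positive on $(1,\infty)$ whenever $\gamma>0$ and $\gamma(d+2)\ge2(1-2\alpha)$. Hence
\begin{equation}\label{eq:gup}
\gamma_d(\alpha)\le\frac{2(1-2\alpha)_+}{d+2}.
\end{equation}
The right side is less than $1/d$ when $\alpha>\frac14-\frac1{2d}$. It is at most $1/(d+4)$ when $\alpha\ge\frac13$.

\medskip\noindent\textbf{Part (iii).}
Fix $z>0$ and take $\gamma=z/d$. Keep only the first term of $\Phi$. As $d\to\infty$, bounded convergence gives
\[
\Phi(z/d)\ge2\beta\Big\{\EE\Big(\frac2{1+e^{2zX/d}}\Big)^a-\Big(\frac23\Big)^a\Big\}\longrightarrow2\beta\,\EE e^{-zX/2}=\frac{4\beta}{2+z}.
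\]
It follows that, for every $\omega\ge0$,
\begin{equation}\label{eq:glow}
\liminf_{d\to\infty}d\,\gamma_d(\alpha,\omega)\ge\frac{4(1-\alpha)}{1+\omega}-2 .
\end{equation}
For $\omega=0$ and $\alpha<1/2$, \eqref{eq:gup} and \eqref{eq:glow} give $d\,\gamma_d(\alpha)\to2-4\alpha$. Thus $r_d(\alpha)\to2\alpha-\frac12$, and the sign of this limit gives $\alpha_d\to\frac14$.
\end{proof}

\section{Sharp Penalty: Theoretical Details and Proof}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
The extension of Theorem \ref{thm:rate} was proved in Appendix A.

\medskip\noindent\textbf{Part (i).}
We must show $r\ge\min\{p,\alpha\}$. Since $\gamma_d(\alpha,\omega)$ is nonincreasing in $\omega$, we may take $\omega=1/3$. If $\alpha\ge1/2$, then \eqref{eq:gup} gives $\gamma_d(\alpha,\omega)=0$, so $r=1/2>p$.

Let $\alpha<1/2$. Take $\gamma=(1-2\alpha)/d$ and $\psi\equiv4/3$. With $z=(1+x)/(2+x)\in[2/3,1)$ we have $x/(1+x)=2-1/z$, and
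\[
\tfrac32\TT\psi=2+2(1-2\alpha)\Big(1+\frac2d\Big)\Big(2-\frac1z\Big)-(1-\alpha)(3+z^a).
\]
The right side is affine in $\alpha$, so it suffices to check the endpoints. At $\alpha=1/2$ it equals $(1-z^a)/2>0$. At $\alpha=0$ it is concave in $z$, with value $4/d$ at $z=1$ and value $2/d-(2/3)^a$ at $z=2/3$. The last value is positive because
\[
(3/2)^{d/2}\ge e\log(3/2)\cdot d/2>d/2 .
\]
So $\TT\psi>0$, and Lemma \ref{lem:test}(a) gives $\Phi(\gamma)<4/3$. Hence $\gamma_d(\alpha,1/3)\le(1-2\alpha)/d$, which means $r\ge\alpha$.

\medskip\noindent\textbf{Part (ii).}
If $\alpha<(1-3\omega)/4$, the right side of \eqref{eq:glow} exceeds $1$. So $r<0$ for all large $d$, and $\TV(\widehat\PP_t,\PP_0)\to1$ by Appendix A.
\end{proof}

\end{document}
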